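# Universal Uniform Approximation on the Interval: Width Two Suffices, at an Exponential Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Bournez, Cohen and Wurm built one **fixed** ReLU network of width 12 whose iterates uniformly approximate a function described in the initial state. They asked how far this width can be lowered. We determine the trade-off between width and number of iterations for functions from $[0,1]$ to $[0,1]$. Our networks have rational weights, bounded states and an arbitrary fixed depth.

- **Width 2 is universal**, and width 1 is not. One network of width 2 approximates every continuous function, given a code that depends on the function and on the precision $\epsilon$. For 1-Lipschitz functions it uses $2^{O(1/\epsilon)}$ iterations.
- **Width 2 is exponentially slow.** Every fixed network of width 2 needs $2^{\Omega(1/\epsilon)}$ iterations on some 1-Lipschitz function, whatever the encoding.
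- **Width 3 has the optimal speed.** One network of width 3 is universal with the function and the precision given as separate inputs. For 1-Lipschitz functions it uses $O(1/\epsilon)$ iterations, an order that no fixed width improves.

**Keywords and phrases** Models of computation, Recurrent neural networks, Minimal width, Lower bounds

## 1 Introduction

In the classical approximation theorems, the network changes with the target. Bournez, Cohen and Wurm [4] showed that one network can serve for all targets, if it is iterated and receives a description of the target. The approximation must hold at every real input $x$, and $x$ is not encoded. This is what separates their result from a simulation of Turing machines.

Their network has width 12, and they leave open how narrow such a construction can be [4, Section 8]. Their proof and their neuron count are written for functions of one variable. We treat that case. The answer depends on whether time is counted: two neurons per layer suffice for universality, and three are necessary and sufficient for efficiency on Lipschitz functions.

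**What is known about narrow networks.** If every layer may depend on the target, the minimal width for uniform approximation of scalar functions of $d$ variables is $d+1$ [6]. Zhang, Lu and Zhao [13] iterate one block of fixed size, whose weights depend on the target. The sequel [5] to [4] obtains Turing completeness on convex input sets at width 4, and leaves the bound 12 unchanged.

**What is known about fixed recurrences.** Abadie, Hutter and Bölcskei [1] show that every continuous function on an interval is the uniform limit of the outputs of a one-layer recurrence of width at most 5320. Huang, Pang and Ye [7] lower this width to 7. At width 43 they reach error $\epsilon$ on Lipschitz functions in $O(1/\epsilon)$ steps, and they prove that $\Omega(1/\epsilon)$ steps are needed at every fixed width. They also show that a one-layer recurrence of width 2 cannot converge to $x^2$.

The model of [1, 7] is stricter than ours. As in [4], we allow a deep block and prescribe the precision in advance.

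**Our results.** In the model of [4], the width that is minimal for unrestricted deep networks is already attained by the iterates of one fixed block. At that width, however, the lower bound $\Omega(1/\epsilon)$ is exponentially far from the truth, which is $2^{\Theta(1/\epsilon)}$. Our width-2 network receives its program in unary, and the lower bound shows that no encoding does essentially better.

## 2 Our contributions

Precise definitions are in Section 3. A *machine* is a ReLU-net $\mathbf{NN}$ with rational weights, together with a set of codes $c$ on which its orbits remain in one bounded set. We write
$$\mathrm{out}_t(x,c)=\pi_1\big(\mathbf{NN}^{[t]}(x,c)\big)$$
for the first coordinate after $t$ iterations. Norms are sup-norms over $x\in[0,1]$.

**The known theorem.** For one variable, the starting point is the following.

▶ **Theorem 1** ([4, Theorems 2 and 3, and Section 7]). *There is a ReLU-net of width at most 12 such that, for every name $\langle f\rangle$ of a continuous $f:[0,1]\to[0,1]$ and every $\epsilon=2^{-p}$, some $T$ satisfies $\|\mathrm{out}_T(\cdot,\langle f\rangle,\epsilon)-f\|\le\epsilon$.*

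Theorem 4 of [4] adds that, for piecewise affine $f$, the number $T$ is polynomial in $p$ and in the time needed to produce a $2^{-p}$-approximation of $f$.

**Main theorems.**

▶ **Theorem 2** (Main theorem 1: Universality at width 2). *There is a machine $\mathbf{NN}:\mathbb R^2\to\mathbb R^2$ of width 2 with the following property. For every continuous $f:[0,1]\to[0,1]$ and every $\epsilon>0$, there are integers $q$ and $T$ such that*
$$\|\mathrm{out}_t(\cdot,2^{-q})-f\|\le\epsilon\qquad\text{for all }t\ge T.$$
*If $f$ is 1-Lipschitz, then $T\le 2^{O(1/\epsilon)}$. No machine of width 1 approximates all continuous functions.*

For $w\in\{-1,1\}^n$, let $f_w:[0,1]\to[0,1]$ be the continuous function with $f_w(0)=1/2$ and slope $w_j/2$ on $[\frac{j-1}n,\frac jn]$. A machine *reaches $w$ within time $T$* if
$$\|\mathrm{out}_t(\cdot,c)-f_w\|\le\frac1{100n}$$
for some code $c$ and some $t\le T$.

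▶ **Theorem 3** (Main theorem 2: Width 2 is exponentially slow). *For every machine of width 2, with any number of code coordinates, there are $C,\delta>0$ such that, for all $n,T\ge1$, the proportion of words $w\in\{-1,1\}^n$ reached within time $T$ is at most*
$$C\,n^2\,T^3\,2^{-\delta n}.$$
*In particular, approximating all 1-Lipschitz functions within $\epsilon$ takes $2^{\Omega(1/\epsilon)}$ iterations.*

▶ **Theorem 4** (Main theorem 3: Linear time at width 3). *There are a machine $\mathbf{NN}:\mathbb R^3\to\mathbb R^3$ of width 3 and, for each continuous $f:[0,1]\to[0,1]$, a name $\langle f\rangle\in[0,1]$, with the following property. For every $\epsilon=2^{-p}$ with $p\ge1$, there is $T$ such that*
$$\|\mathrm{out}_t(\cdot,\langle f\rangle,\epsilon)-f\|\le\epsilon\qquad\text{for all }t\ge T.$$
*If $f$ is 1-Lipschitz, then $T=O(1/\epsilon)$.*

**Main technical statements.** The bottleneck in [4] is the conversion of $x$ into digits. As in [1], we keep $x$ as a real number and let a discrete program act on it. We need two facts: one real register is enough for the data, and two neurons can carry both this register and the program.

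Given maps $g_1,\dots,g_7$ and a word $W=j_1\cdots j_L$ over $\{1,\dots,7\}$, put $g_W=g_{j_L}\circ\dots\circ g_{j_1}$.

▶ **Proposition 5** (From functions to words). *There are seven continuous piecewise affine maps $g_1,\dots,g_7:[0,1]\to[0,1]$, with rational coefficients, such that every continuous $f:[0,1]\to[0,1]$ is within any given $\epsilon>0$ of some $g_W$. If $f$ is 1-Lipschitz, one can take $|W|=O(1/\epsilon)$.*

▶ **Proposition 6** (From words to width 2). *There is a machine of width 2 such that every word $W$ has a code $c=2^{-q}$ and a time $T=O(64^{|W|})$ with $\mathrm{out}_t(x,c)=g_W(x)$ for all $x\in[0,1]$ and all $t\ge T$.*

**Discussions.** In Theorem 3, the code and the reading time may depend on $w$ in any way, computable or not. The theorem thus covers the input format of [4] under every choice of names. Since $f_w$ has only $n$ pieces, the polynomial bound of [4, Theorem 4] cannot hold at width 2.

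The cost comes from fixing the network. A network of width 2 built for $f_w$ computes it exactly with $n$ hidden layers, by Lemma 8.

Our constructions differ from Theorem 1 in three respects. We choose our own names. The states remain in a fixed box, which is larger than the unit cube. Finally, in Theorem 2, though not in Theorem 4, one number encodes both $f$ and $\epsilon$.

## 3 Basic definitions and statements

A *ReLU-net* is a map
$$A_L\circ\mathrm{ReLU}\circ A_{L-1}\circ\dots\circ\mathrm{ReLU}\circ A_0,\qquad L\ge1,$$
where the $A_i$ are affine with rational coefficients and $\mathrm{ReLU}(x)=\max(x,0)$ acts coordinatewise. Its *width* is the largest number of ReLU neurons in one layer. Arithmetic is exact. *PA* means continuous and piecewise affine, with finitely many pieces and rational coefficients.

A *machine* is a ReLU-net $\mathbf{NN}:\mathbb R^{1+k}\to\mathbb R^{1+k}$ with a set $\mathcal C\subseteq\mathbb R^k$ of *codes* such that
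$$\{\mathbf{NN}^{[t]}(x,c):x\in[0,1],\ c\in\mathcal C,\ t\ge0\}$$
is bounded. This holds automatically when the network maps the unit cube to itself, as in [4].

We often specify a PA function of one variable only on finitely many disjoint closed intervals. It is then extended by linear interpolation, and by constants at the ends.

▶ **Remark 7** (The linear lower bound). Every machine, of any width, needs time $\Omega(n)$ to reach all of $\{-1,1\}^n$. This is a known counting argument [7, 8], which we recall.

For fixed $x$, the map $c\mapsto\mathrm{out}_t(x,c)$ is affine on each of $2^{O(t)}$ polyhedra, each given by $O(t)$ inequalities. Hence the signs of the $n$ differences
$$\mathrm{out}_t(\tfrac jn,c)-\mathrm{out}_t(\tfrac{j-1}n,c)$$
are constant on each face of an arrangement of $n2^{O(t)}$ hyperplanes in $\mathbb R^k$. There are $(n2^t)^{O(1)}$ faces, and these signs determine the word reached.

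## 4 Programming with two neurons

A layer of width 2 can be viewed as pushing part of the plane onto a line [6, 10]. We use this as our only instruction.

A *projection* is a rational map of the plane that fixes a half-plane $\{\ell\le0\}$ and moves every other point to the line $\{\ell=0\}$ along a fixed transverse direction. In suitable affine coordinates it is $(\ell,\ell')\mapsto(\min(\ell,0),\ell')$. On a bounded set, it equals
$$\big(-\mathrm{ReLU}(-\ell),\ \mathrm{ReLU}(\ell'+b)-b\big)$$
for large $b$. So any finite composition of projections and rational affine maps is computed, on a given bounded set, by a ReLU-net of width 2.

▶ **Lemma 8** (Sweeps).

1. *Let $\psi:[0,\infty)\to\mathbb R$ be PA with $\psi(0)=0$. Some composition of projections, one for each piece of $\psi$, fixes $\{X\le0\}$ and sends $(X,Y)$ to $(0,Y+\psi(X))$ when $X\ge0$. In particular, every PA function on a bounded interval is computed at width 2.*
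2. *Let $\varphi:[0,U]\to(0,\infty)$ be PA with $\varphi(0)=1$. Some composition of projections fixes $\{X\le-U\max(Y,0)\}$ and sends $(us,-s)$ to $(0,-s\varphi(u))$ for all $u\in[0,U]$ and $s>0$.*

**Proof.** (1) Let $0=X_0<\dots<X_{m-1}$ be the left endpoints of the pieces of $\psi$, and let $\alpha_i$ be their slopes. For $i=m-1,\dots,0$, project onto $\{X\le X_i\}$ along the level lines of $Y+\alpha_iX$. Every point moved at step $i$ lies over the $i$-th piece, so $Y+\psi(X)$ is preserved.

(2) Let $0=u_0<\dots<u_m=U$, with $\varphi(u)=\alpha_iu+\beta_i$ on $[u_i,u_{i+1}]$. For $i=m-1,\dots,0$, project onto $\{X+u_iY\le0\}$ along the level lines of $\alpha_iX-\beta_iY$. This direction is transverse, because the form takes the value $\varphi(u_i)>0$ at $(u_i,-1)$.

Step $i$ fixes $(us,-s)$ when $u\le u_i$. When $u\in[u_i,u_{i+1}]$, it sends this point to $(u_is',-s')$ with $s'\varphi(u_i)=s\varphi(u)$. Thus $s\varphi(u)$ is preserved until $u=0$. All the half-planes used contain $\{X\le-U\max(Y,0)\}$. ◀

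Part (2) applies one nonlinear function at all scales $s$. This will let us store a program in the scale and the data in $u$.

## 5 From continuous functions to words

That finitely many continuous maps can generate a dense semigroup is classical; see [12]. We need PA generators and words of linear length. The proof combines the action of Thompson's group $F$ on the line [3] with the crimps of one-dimensional paper folding [2].

**Proof of Proposition 5.** We first work on $\mathbb R$ and write composition as a product. Let $\tau(t)=t+1$ and, for integers $\ell\ge1$,
$$H(t)=\begin{cases}t&t\le0\\ t/2&0\le t\le2\\ t-1&t\ge2,\end{cases}\qquad Z_\ell(t)=\begin{cases}t&t\le\ell\\2\ell-t&\ell\le t\le2\ell\\ t-2\ell&t\ge2\ell.\end{cases}$$
Our five *letters* are $\tau^{\pm1}$, $H^{\pm1}$ and $Z_1$.

**Scaling.** The map $\tau^{-2}H^{-1}$ equals $t-1$ for $t\ge1$, equals $2t-2$ on $[0,1]$, and equals $t-2$ for $t\le0$. Hence $E_m=\tau^{2m}(\tau^{-2}H^{-1})^m$ satisfies $E_m(t)=2t$ on $[0,m]$. For $n$ a power of two, the homeomorphism $L_n=E_{n/2}\cdots E_4E_2E_1$ multiplies $[0,1]$ by $n$. It and its inverse have at most $5n$ letters.

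**Zigzags.** The map $M=H^{\ell-1}$ fixes $(-\infty,0]$, sends $[0,\ell]$ onto $[0,1]$, and equals $t-\ell+1$ for $t\ge\ell$. Its mirror image $\bar M(t)=-M(-t)$ equals $(\tau^{-1}H\tau^2)^{\ell-1}$. The product $Q=M\tau^{\ell+1}\bar MM\tau^{-2\ell}$ takes the values
$$M(t),\qquad 2-M(2\ell-t),\qquad 2+M(t-2\ell)$$
on $(-\infty,\ell]$, $[\ell,2\ell]$ and $[2\ell,\infty)$ respectively. Therefore $Z_1Q=MZ_\ell$, and $Z_\ell=M^{-1}Z_1Q$ has $O(\ell)$ letters.

**Walks.** Let $h:\mathbb R\to\mathbb R$ be continuous, with $h(0)\in\mathbb Z$, slope $\pm1$ between consecutive integers, and slope $1$ outside $[0,n]$. We claim that $h$ is a product of $O(n+|h(0)|)$ letters.

A *lap* is a maximal interval of monotonicity. The first and last laps are unbounded. If there is a bounded lap, take the leftmost bounded lap $[a,a+\ell]$ that is not longer than its right neighbour. Its left neighbour is longer than it.

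Define $h'(t)=h(t)$ for $t\le a$ and $h'(t)=h(t+2\ell)$ for $t\ge a$. The slopes of $h$ alternate on the three intervals of length $\ell$ that make up $[a-\ell,a+2\ell]$. Hence
$$h=h'\,\tau^{a-\ell}Z_\ell\,\tau^{\ell-a}.$$
The function $h'$ is of the same kind, with three laps merged into one. We repeat until only the translation $\tau^{h(0)}$ remains, and obtain pairs $(a_i,\ell_i)$ with $a_i\in[0,n]$. Step $i$ removes length $\ell_i$ from the descending laps, so $\sum\ell_i\le n$.

We also have $a_i-a_{i+1}\le2\ell_{i+1}$. Indeed, there are three possibilities for the next lap chosen.

- It lies to the right of the merged lap. Then $a_{i+1}\ge a_i$.
- It is the merged lap. This lap contains $a_i$, so $a_i-a_{i+1}\le\ell_{i+1}$.
- It is the lap just before the merged one. This lap was longer than its former right neighbour, which ended at $a_i$, so $a_i-a_{i+1}\le2\ell_{i+1}$.

It follows that $\sum|a_{i+1}-a_i|\le5n$. Merging adjacent translations proves the claim.

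**Back to the interval.** Let $\kappa:\mathbb R\to(0,1)$ be affine between consecutive integers, with $\kappa(j)=2^{j-1}$ for $j\le0$ and $\kappa(j)=1-2^{-j-1}$ for $j\ge0$. Each letter $g$ is an integer translation near $-\infty$ and near $+\infty$. So $\kappa g\kappa^{-1}$ is affine near $0$ and near $1$, and extends to a PA self-map of $[0,1]$. This gives $g_1,\dots,g_5$. Put
$$g_6(x)=\kappa(x)=\frac{2+x}4,\qquad g_7(x)=\min\big(1,\max(0,4x-2)\big).$$
If $m,n$ are powers of two and $h([0,n])\subseteq[0,m]$, then
$$h(nx)/m=g_7\,\kappa\,L_m^{-1}hL_n\,\kappa^{-1}g_6(x).$$
This is a map $g_W$ with $|W|=O(m+n)$.

Let $f$ be $(n/m)$-Lipschitz. Choose an integer $h(0)$ nearest to $mf(0)$. Let the step from $j$ to $j+1$ go towards $mf(\frac{j+1}n)$; in case of equality, take either step that stays in $[0,m]$. By induction, $|h(j)-mf(j/n)|\le1$, and so $\|g_W-f\|\le2/m$. For 1-Lipschitz $f$ we take $n=m=O(1/\epsilon)$. The general case follows from the density of Lipschitz functions. ◀

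## 6 Main Technical Statement 1: Proof of Proposition 6

Put $\theta=2^{-16}$, $U=2^9$ and $V=2^{10}$. We describe a program with one real register, and then a network that runs it.

### 6.1 A program with one register

The register holds a number $z=\theta^ku$, with integer *exponent* $k\ge1$ and *mantissa* $u\in[1,\frac32]\cup[4,U]$. One *round* performs
$$z=\theta^ku\ \longmapsto\ B\big(\theta^k\varphi(u)\big).\tag{1}$$
Here $\varphi:[0,U]\to(0,\infty)$ and $B:[0,1]\to\mathbb R$ are the PA functions given by $\varphi(0)=1$ and
$$\begin{aligned}
\varphi(u)&=\theta^{-8}\big(1+\theta(u-1)\big)&&(1\le u\le\tfrac32),\\
\varphi\big(2^j(2+x)\big)&=1+\theta\big(2+g_j(x)\big)&&(1\le j\le7,\ 0\le x\le1),\\
B(z)&=z&&(0\le z\le2\theta^9),\\
B\big(\theta^{j+1}(1+s)\big)&=2^j\theta^7s&&(1\le j\le7,\ 0\le s\le1),\\
B\big(\theta(1+s)\big)&=s/\theta&&(0\le s\le1).
\end{aligned}$$
For integers $K,m\ge0$ and $x\in[0,1]$, define
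$$\begin{aligned}
\mathsf{loop}(K,m,x)&=\theta^{K+9}\big(1+\theta^{m+1}(2+x)\big),\\
\mathsf{call}(j,K,x)&=\theta^{K+9}\,2^j(2+x),\\
\mathsf{halt}(x)&=\theta(2+x).
\end{aligned}$$
On $\mathsf{loop}(K,m,x)$, the argument of $B$ in (1) is $\theta^{K+1}(1+\theta^{m+2}(2+x))$. One round therefore acts as follows:
$$\begin{aligned}
\mathsf{loop}(K,m,x)&\mapsto\mathsf{loop}(K-8,m+1,x)&&(K\ge8),\\
\mathsf{loop}(j,m,x)&\mapsto\mathsf{call}(j,m,x)&&(1\le j\le7),\\
\mathsf{call}(j,K,x)&\mapsto\mathsf{loop}(K,0,g_j(x)),\\
\mathsf{loop}(0,0,x)&\mapsto\mathsf{halt}(x).
\end{aligned}$$
This is division by 8 on two counters [9], with the remainder selecting the map to apply.

For $W=j_1\cdots j_L$, put $K_W=\sum_ij_i8^{i-1}$. No digit $j_i$ is zero, so the program leads from $\mathsf{loop}(K_W,0,x)$ to $\mathsf{halt}(g_W(x))$. Removing the last digit of $K$ takes $\lfloor K/8\rfloor+2$ rounds, with exponents at most $K+9$. The sum of the exponents over the whole run is thus $O(64^L)$.

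### 6.2 The network

We describe the state $(x,c)$ in the affine coordinates $X=c$ and $Y=1+\theta(2+x)$. Put
$$\mathsf{top}(z)=(z,1+z),\qquad\mathsf{bot}(z)=(Vz,-1),\qquad A(X,Y)=(X/\theta,\ \theta Y).$$
The network is $S_3\circ S_2\circ S_1\circ S_0\circ A$, with the following four sweeps. Each is given by Lemma 8 after an affine change of coordinates.

- $S_0$ sends $(V+Vus,-s)$ to $(V,-s\varphi(u))$. It fixes $\{X\le V-VU\max(Y,0)\}$, and hence all points with $X\le U$ and $Y\le2\theta$.
- $S_1$ fixes $\{X\le\frac14\}$ and sends any other $(X,Y)$ to $(\frac14,Y+\psi(X))$. Here $\psi(\frac14)=0$, $\psi(\frac12)=3$ and $\psi(V)=7$. Moreover, $\psi=-3$ on $[1,\frac32]\cup[4,U]$ and $\psi=9$ on $[2,3]$.
- $S_2$ fixes $\{Y\le1+X\}$ and sends $(\frac14,t)$ to $\mathsf{top}(\beta(t))$ for $t\ge2$. Here, for $z\in[0,1]$,
$$\beta(3+z)=z,\qquad\beta(7-z)=B(z),\qquad\beta\big(9+\theta(1+z)\big)=z.$$
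- $S_3$ fixes $\{Y\ge-1\}$ and sends $(\frac14,t)$ to $\mathsf{bot}(t+3)$ for $t\le-2$.

All four sweeps fix the rectangle $[0,\frac14]\times[-2\theta,2\theta]$. As long as $A$ lands in this rectangle, the network simply iterates $A$.

**Start.** Let $k=K_W+9$ and $c=\theta^k/2$. The first $k-1$ applications of $A$ land in the rectangle. The $k$-th gives $(\frac12,z)$ with $z=\mathsf{loop}(K_W,0,x)$. The sweeps send this point to $(\frac14,3+z)$ and then to $\mathsf{top}(z)$.

**One round.** Start from $\mathsf{top}(z)$, where $z=\theta^ku$ is a $\mathsf{loop}$ or $\mathsf{call}$ value. Since $\theta U\le\frac14$, the first $k-1$ applications of $A$ land in the rectangle. The $k$-th gives
$$\big(u,\ \theta^k(1+z)\big).$$
As $\psi(u)=-3$, the sweeps send this point to $\mathsf{bot}(\theta^k(1+z))$.

Since $2V\theta\le\frac14$, the next $k-1$ applications of $A$ land in the rectangle. The following one gives
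$$\big(V(1+z),-\theta^k\big)=\big(V+Vu\theta^k,-\theta^k\big).$$
The two coordinates now hold the register and its scale separately. The sweeps send this point successively to
$$\big(V,-\theta^k\varphi(u)\big),\qquad\big(\tfrac14,\ 7-\theta^k\varphi(u)\big),\qquad\mathsf{top}\big(B(\theta^k\varphi(u))\big).$$
So $2k$ iterations perform the round (1).

**Halting.** If $z=\mathsf{halt}(y)$, then $A(\mathsf{top}(z))=(2+y,\theta(1+z))$. The sweeps send this point to $(\frac14,9+\theta(1+z))$ and back to $\mathsf{top}(z)$. Thus $\mathsf{top}(z)$ is a fixed point. Its second coordinate is $Y=1+\theta(2+y)$, so its output is $y$.

All states of these runs lie in $[0,1]\times[-1,2]$. By Section 4, a ReLU-net of width 2 computes our map on this box. After $O(64^{|W|})$ iterations its output is $g_W(x)$ forever. ◀

## 7 Main Technical Statement 2: How a segment leaves the invertible region

We turn to an arbitrary machine of width 2. Such a machine is invertible on at most one convex region, and flattens everything else onto finitely many lines. We need to know how the segment of inputs leaves this region. In this section and in the proof of Theorem 3, "constant" and "bounded" refer to quantities that depend only on the machine.

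### 7.1 Reduction to the plane

Pad every hidden layer to two neurons. Write $\mathbf{NN}=G\circ A_0$, where $A_0$ is the first affine map. Put $F=A_0\circ G$, $R=\pi_1\circ G$ and $\sigma_c(x)=A_0(x,c)$. Then $F:\mathbb R^2\to\mathbb R^2$ is a ReLU-net of width 2, the function $R$ is PA, and
$$\mathrm{out}_{N+1}(x,c)=R\,F^N\sigma_c(x),\qquad\sigma_c(x)=\sigma_c(0)+xv.$$
The vector $v$ is rational and independent of $c$. We assume $v\ne0$, since otherwise no word is reached. All points $F^t\sigma_c(x)$ lie in a fixed compact set.

▶ **Lemma 9.** *There are a finite set $\mathcal L$ of lines, a finite intersection $P$ of closed half-planes, and an invertible affine map $A$ with the following properties. The maps $F$ and $R$ are affine on each closed cell cut out by $\mathcal L$. We have $F=A$ on $P$. On each cell not contained in $P$, the map $F$ has rank at most 1.*

**Proof.** Choose $\mathcal L$ with the first property. As observed in [6], the set $P$ where all pre-activations of $F$ are nonnegative is a convex polyhedron on which $F$ is affine. This follows by induction on the layers.

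Near a point outside $P$, some neuron is identically zero, so $F$ factors through a line. This gives the rank condition. If $P$ has empty interior, or if $F$ is singular on $P$, we take $P=\emptyset$ and $A=\mathrm{id}$ instead. ◀

If $A$ has a negative eigenvalue, we treat even and odd $N$ separately, using the pairs $(F^2,R)$ and $(F^2,R\circ F)$. The map $F^2$ is again a ReLU-net of width 2, and its invertible piece, if there is one, is $A^2$. We may therefore assume that **the eigenvalues of $A$ are positive or non-real**.

### 7.2 Exit times

Given a code $c$ and a horizon $N$, define the *exit time*
$$e(x)=\min\big(\{N\}\cup\{t\ge0:A^t\sigma_c(x)\notin P\}\big).$$
For $t\le e(x)$ we have $F^t\sigma_c(x)=A^t\sigma_c(x)$.

▶ **Lemma 10.** *For every sufficiently small $y_0>0$ there is $\delta>0$ such that, for all $c$ and $N$, one of the following holds on some interval $J\subseteq[0,1]$ of length $\delta$.*

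*(a) The exit time is constant on $J$.*

*(b) In suitable affine coordinates,*
$$A(X,Y)=\mu(X+Y,Y),\qquad\sigma_c(x)=(a\pm x,\ y),\qquad P\subseteq\{X\le\xi+\rho Y\},$$
*where $0<\mu\le1$, $\mu\xi=\xi$ and $0<y<y_0$. Moreover, for all $x\in J$,*
$$0<e(x)<N,\qquad e(x)=\min\{t\ge0:a\pm x>\xi+(\rho-t)y\}.$$

*In (b), the coordinates and the numbers $\mu,\xi,\rho$ depend only on the machine and on the sign $\pm$.*

**Proof.** We may assume that $P$ is neither empty nor the whole plane. By convexity, each set $\{e\ge t\}$ is an interval. Hence, for (a), it suffices to find an interval of length bounded below on which $e$ takes boundedly many values.

**Case 1: non-real eigenvalues.** In a suitable Euclidean metric, $A$ rotates around a point $o$ by an angle outside $\pi\mathbb Z$ and scales by some $\mu>0$.

If $\mu>1$, points at distance at least $|v|/4$ from $o$ exit in bounded time, because the orbits of the machine are bounded. The corresponding $x$ include an interval of length $1/4$.

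If $\mu<1$, take a disc around $o$ that meets only those boundary lines of $P$ which pass through $o$. After a bounded time, all points $A^t\sigma_c(x)$ stay in this disc. If the disc is inside $P$ or disjoint from it, then $e$ takes boundedly many values. Otherwise a boundary line passes through $o$. The rotation carries every point other than $o$ across it in bounded time, and the conclusion is the same.

If $\mu=1$ and $A$ has finite order, then again $e$ takes boundedly many values.

If $\mu=1$ and $A$ has infinite order, let $r$ be the supremum of the radii of circles around $o$ contained in $P$, with $r=0$ if there are none. Points at distance less than $r$ from $o$ never leave $P$. For fixed $\eta>0$, initial points at distance at least $r+\eta$ leave in bounded time, by density of orbits on circles and by compactness. For small $\eta$, the remaining $x$ form at most two intervals of total length at most $1/2$.

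So (a) holds throughout Case 1.

**Case 2: positive eigenvalues.** Let $\ell\ge0$ be one of the inequalities defining $P$; we call it a *side*. Its *cut* at time $t$ is the zero of $\ell\circ A^t\circ\sigma_c$, provided this function is nonconstant and the zero lies in $[0,1]$. The exit time is constant on any interval without cuts.

Call a side *tame* if, for every $\eta>0$, there is $K$ such that, for every code, its cuts at all but $K$ times lie in one interval of length $\eta$. If all sides are tame, then (a) holds: choose $\eta$ so that these intervals have total length at most $1/2$.

The operator $\ell\mapsto\ell\circ A$ on affine functions has positive eigenvalues. By its Jordan form, $\ell\circ A^t/\|\ell\circ A^t\|$ converges to an eigenvector $\ell_\infty$. If $\ell_\infty$ is constant, there are no cuts for large $t$. If $\ell_\infty$ varies along $v$, the cuts approach the zero of $\ell_\infty\circ\sigma_c$. Both statements are uniform in $c$, so in both cases the side is tame.

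We may thus assume that some $\ell_\infty$ is nonconstant, but constant along $v$. Take it as the coordinate $Y$, and choose $X$ so that $v=(1,0)$. Then
$$A(X,Y)=(\mu X+\gamma Y+\lambda,\ \nu Y),\qquad\sigma_c(x)=(a+x,y),$$
with $\mu,\nu>0$ and with $a,y$ bounded.

If $\mu>1$, boundedness of the orbits gives $\{e\ge t\}$ length $O(\mu^{-t})$, and (a) follows. Assume $\mu\le1$. If $\mu\ne\nu$, we make $\gamma=0$ by adding a multiple of $Y$ to $X$. If $\mu\ne1$, we make $\lambda=0$ by translating $X$.

Horizontal sides have no cuts. For a side on the line $X=\xi+\rho Y$, let $X_t$ be the number for which $A^t(X_t,y)$ lies on this line. A cut at time $t$ equals $X_t-a$, so it requires $X_t$ to be bounded.

*Case 2.1: $\gamma=0$.* We show that all sides are tame. We use the following fact: a geometric progression with a fixed positive ratio different from 1 has boundedly many terms with absolute value in a given compact subinterval of $(0,\infty)$, whatever its first term.

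If $\mu<1$, then
$$X_t=\xi\mu^{-t}+\rho y(\nu/\mu)^t.$$
For $\nu=1$, the fact applies to $X_t$. For $\nu=\mu$, it applies to $X_t-\rho y$. Otherwise, at all but boundedly many times, one of the two terms is at least twice the other in absolute value. Applying the fact to each term shows that all but boundedly many cuts have $|X_t|<\eta/2$.

If $\mu=1$, then
$$X_t=\xi-\lambda t+\rho y\nu^t.$$
For $\lambda=0$, the sequence $X_t-\xi$ is geometric or constant. For $\lambda\ne0$, a cut at a large time $t$ requires $|\lambda|/2\le|\rho y|\nu^t/t\le2|\lambda|$. This fails for large $t$ if $\nu\le1$, and holds for boundedly many $t$ if $\nu>1$.

*Case 2.2: $\gamma\ne0$.* Here $\mu=\nu$. If $\mu=1$, we make $\lambda=0$ by translating $Y$. After rescaling $Y$,
$$A(X,Y)=\mu(X+Y,Y),\qquad X_t=\xi\mu^{-t}+(\rho-t)y.$$
A side with $\mu\xi\ne\xi$ has boundedly many cuts, since $|X_t|\to\infty$ uniformly. Call the other non-horizontal sides *radial*. For them, $X_t=\xi+(\rho-t)y$.

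If $y=0$ or $|y|\ge y_0$, radial sides also have boundedly many distinct cuts, and (a) holds. Otherwise we may assume $0<y<y_0$, after changing the signs of both coordinates if necessary. This change accounts for the sign $\pm$.

A radial side $X\ge\xi+\rho Y$ imposes $a\pm x\ge\xi+(\rho-t)y$ at time $t$. This follows from the same condition at time 0.

Among the radial sides $X\le\xi+\rho Y$, take the one with lexicographically least $(\xi,\rho)$. If there is no such side, (a) holds. For small $y_0$, its condition at time $t$ implies those of the others at time $t$.

Apart from this one side, only boundedly many cuts therefore matter. On an interval of length bounded below, we have $e=\min(e_0,e_1)$, where $e_0\le N$ is constant and
$$e_1(x)=\min\{t\ge0:a\pm x>\xi+(\rho-t)y\}.$$
Since $e_1$ is monotone, this interval is covered by the three intervals $\{e_1=0\}$, $\{0<e_1<e_0\}$ and $\{e_1\ge e_0\}$. Take the longest. The middle one gives (b), and the other two give (a). ◀

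## 8 Proof of Theorems 2, 3 and 4

**Proof of Theorem 2.** The positive statements follow from Propositions 5 and 6. At width 1, the map $x\mapsto\mathrm{out}_t(x,c)$ is a composition of monotone functions of one variable. It is therefore monotone, and stays at distance at least $1/2$ from $|2x-1|$. ◀

**Proof of Theorem 3.** No word is reached at time 0. For each word $w$ reached within time $T$, fix a code $c$ and a horizon $N\le T$ such that $u_w=RF^N\sigma_c$ is within $\frac1{100n}$ of $f_w$.

Apply Lemma 10, with the constant $y_0$ specified below. In case (a), shrink $J$ by a factor $|\mathcal L|+1$, so that its image at the exit time lies in one cell. After decreasing $\delta$, we may assume in both cases that $J$ is one of finitely many intervals $[i\delta,(i+1)\delta]$.

We will assign to $w$ a *signature*, which includes $J$ and takes $O(n^2T^3)$ values. We will show that words with the same signature agree in $\delta n-4$ or more positions determined by $J$. Each signature then belongs to at most $16\cdot2^{(1-\delta)n}$ words, which proves the theorem.

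Call $j/n$ an *inner node* if $[\frac{j-1}n,\frac{j+1}n]\subseteq J$. There are at least $\delta n-3$ inner nodes, and they are consecutive. For two words $w,w'$, it is enough to establish the following.

> $(*)$ For every inner node $j/n$, there are $x',x''$ within $\frac1{5n}$ of $j/n$ such that $u_w(x')=u_{w'}(x'')$.

Indeed, $(*)$ gives
$$|f_w(j/n)-f_{w'}(j/n)|\le\frac2{100n}+\frac1{5n}<\frac1n.$$
This difference is an integer multiple of $1/n$, so it is zero. The words therefore agree between consecutive inner nodes.

Put $\eta=\eta_0/n$, where $\eta_0>0$ is a small constant.

**Case (a).** Let $t_0$ be the exit time on $J$. If $F^t\sigma_c(J)$ lies in one cell for every $t\in[t_0,N]$, then $u_w$ is affine on $J$. The letters of $w$ inside $J$ then all equal the sign of its slope. We take this sign and $J$ as the signature.

Otherwise, let $t\in(t_0,N]$ be the first time at which the image is not in one cell. Then $F^t\sigma_c$ is affine and nonconstant on $J$.

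Fix a finite set $\mathcal X_0$ of lines such that each cell not contained in $P$ is mapped by $F$ into one of them. Put
$$\mathcal X=\{A^s(\Lambda):\Lambda\in\mathcal X_0,\ 0\le s\le T\}.$$
At time $t_0+1$, the image of $J$ lies on a line of $\mathcal X_0$. Each later step up to time $t$ either applies $A$ or returns the image to a line of $\mathcal X_0$. So $F^t\sigma_c(J)$ is a segment of a line $\Lambda\in\mathcal X$.

This segment crosses some line of $\mathcal L$ transversally, at a point $b$. There are only $O(T)$ possible pairs $(\Lambda,b)$, *whatever the code*. With a fixed unit vector $v_\Lambda$ along $\Lambda$, write
$$F^t\sigma_c(x)=b+r(x-x_0)v_\Lambda\quad(x\in J),\qquad x_0\in J,\quad r\ne0.$$
The vector $rv_\Lambda$ is obtained from $v$ by applying at most $T$ matrices from a fixed finite set of rational matrices. Bounding their norms and their denominators gives $\big|\ln|r|\big|=O(T)$.

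The signature is
$$\Big(J,\ N-t,\ \Lambda,\ b,\ \operatorname{sign}r,\ \lfloor x_0/\eta\rfloor,\ \lfloor\ln|r|/\eta\rfloor\Big).$$
It takes $O(T\cdot T\cdot n\cdot nT)$ values.

Let $w'$ have the same signature, with parameters $x_0'$ and $r'$. For an inner node $x'$, put
$$x''=x_0'+\frac r{r'}(x'-x_0).$$
Then $|x''-x'|\le3\eta\le\frac1{5n}$, so $x''\in J$. The two runs, started at $x'$ and $x''$, pass through the same point of the plane with the same number of steps remaining. This proves $(*)$.

**Case (b).** We include the sign $\pm$ in the signature and treat the sign $+$; the other is symmetric. Let $o=(\xi,0)$. We choose $y_0$ so small that the triangle
$$\{o+z(s,1):0\le z\le y_0,\ \rho\le s\le\rho+1\}$$
meets only those lines of $\mathcal L$ which pass through $o$. The interior of this triangle is outside $P$. By Lemma 9, we can split $[\rho,\rho+1]$ into finitely many nondegenerate intervals $S$ such that
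$$F\big(o+z(s,1)\big)=F(o)+z(\alpha_Ss+\beta_S)v_S\qquad(s\in S,\ 0\le z\le y_0),$$
for fixed numbers $\alpha_S,\beta_S$ and vectors $v_S$.

For $x\in J$, put $t=e(x)$ and $s=t+(a+x-\xi)/y$. Lemma 10 gives $s\in(\rho,\rho+1]$ and $A^t\sigma_c(x)=o+\mu^ty(s,1)$. If $s\in S$, then
$$u_w(x)=RF^{N-t-1}\Big(F(o)+\mu^t\,y(\alpha_Ss+\beta_S)\,v_S\Big).\tag{2}$$
Each value of $e$ on $J$ is taken on an interval of length at most $y$, so $\delta/T\le y<y_0$. The signature is
$$\Big(J,\ \pm,\ N,\ \lfloor a/\eta\rfloor,\ \lfloor\ln y/\eta\rfloor\Big).$$
It takes $O(n^2T\log(T+1))$ values.

Let $w'$ have the same signature, with parameters $a'$ and $y'$, and let $j/n$ be an inner node. On $[\frac jn,\frac jn+\frac1{10n}]$, the function $f_w$ varies by $\frac1{20n}>\frac2{100n}$, so $u_w$ is not constant there. Choose $x$ in this interval such that $u_w$ has nonzero derivative at $x$ and the associated $s$ is interior to some $S$. Keep $t=e(x)$. By (2), $\alpha_S\ne0$.

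Let $K$ be a constant larger than $2|s_*+\beta_S/\alpha_S|$ for all $S$ with $\alpha_S\ne0$ and all $s_*\in S$. For small $\eta_0$, we can choose $s'\in S$ within $K\eta$ of $s$ and at distance at least $K\eta$ from both ends of $S$. Define $s''$ by
$$y'(\alpha_Ss''+\beta_S)=y(\alpha_Ss'+\beta_S).\tag{3}$$
Since $|y/y'-1|\le2\eta$, we have $|s''-s'|<K\eta$. So $s''$ is interior to $S$ as well. Put
$$x'=\xi-a+y(s'-t),\qquad x''=\xi-a'+y'(s''-t).$$
Then
$$x'-x=y(s'-s),\qquad x''-x=(a-a')+y'(s''-s)+\Big(\frac{y'}y-1\Big)(a+x-\xi).$$
Both differences are $O(\eta)$. For small $\eta_0$, the points $x'$ and $x''$ are thus within $\frac1{5n}$ of $j/n$, and lie in $J$. Each has exit time $t$ for its own code. Now (2) and (3) give $u_w(x')=u_{w'}(x'')$, which is $(*)$.

This proves the counting bound. The last assertion follows by taking $n=\lfloor1/(100\epsilon)\rfloor$. ◀

**Proof of Theorem 4.** By Proposition 5, choose words $W_i$ with $\|g_{W_i}-f\|\le64^{-i}$. If $f$ is 1-Lipschitz, take $|W_i|=O(64^i)$. With $0$ as a separator, write
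$$j_1j_2j_3\cdots=W_0\,0\,W_1\,0\,W_2\,0\cdots,\qquad\langle f\rangle=\sum_{i\ge1}3j_i\,64^{-i}.$$
Let $q=\lceil p/6\rceil$. Adding $\epsilon$ to $\langle f\rangle$ adds one of $1,2,4,\dots,32$ to its $q$-th digit in base 64, with no carry. That digit becomes the only one not divisible by 3. We call it the *mark*.

All digits remain at most 53. As usual for encodings with gaps [11], the leading digit of such a number $c$ is a PA function $d(c)$: it equals $d$ on $[\frac d{64},\frac{d+53/63}{64}]$.

The first coordinate $z$ stores the data $x$, a phase and a counter $m\ge0$. It equals $2-4^{-m}(2-x)$ in phase 1, $5-4^{-m}(2-x)$ in phase 2, and $6+x$ in phase 3. The initial value $z=x$ is phase 1 with $m=0$. For each digit $d$, define a PA map $G_d$ on $[0,7]$ by the following table.

| digit $d$ | $z\in[0,2]$ | $z\in[3,4]$ | $z\in[\frac92,5]$ | $z\in[6,7]$ |
|---|---|---|---|---|
| $3j$, with $1\le j\le7$ | $2-\frac{2-z}4$ | $z$ | $z$ | $6+g_j(z-6)$ |
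| $0$ | $z$ | $z+3$ | $5-4(5-z)$ | $z+2$ |
| not divisible by 3 | $z+3$ | $z$ | $z$ | $z$ |

Let $\Gamma$ be PA with $\Gamma(z+10d)=G_d(z)$ for $z\in[0,7]$. One iteration on $(z,c,\epsilon)$ executes the following lines.

1. $c\leftarrow c+\epsilon$, and the third output is set to $0$.
2. $z\leftarrow z+10\,d(c)$.
3. $z\leftarrow\Gamma(z)$.
4. $c\leftarrow64c-d(c)$.
5. $c\leftarrow\mathrm{ReLU}\big(c-\mathrm{ReLU}(z-7)\big)$.
6. $z\leftarrow z-8\,\mathrm{ReLU}(z-7)+8\,\mathrm{ReLU}(z-8)$.

Line 1 is affine and leaves two registers. In lines 2 and 5, two neurons carry the registers while the third evaluates one ReLU term at a time. Lines 3, 4 and 6 apply a PA function to one register. They use two neurons by Lemma 8, and the third carries the other register. All values are bounded, so this is a machine of width 3.

Suppose that $s$ separators precede the mark. Phase 1 counts the other digits, so phase 2 starts with $m=q-1-s$. Each further separator decrements the counter, and the $(m+1)$-th starts phase 3. At that moment $q$ separators have been passed, or $q+1$ if the mark fell on a separator.

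Phase 3 therefore applies $g_{W_q}$ or $g_{W_{q+1}}$, and both are within $\epsilon$ of $f$. The next separator moves $z$ to $[8,9]$. Lines 5 and 6 then set $c=0$ and return the result to $[0,1]$, where it stays forever.

The number of iterations is at most $\sum_{i\le q+1}(|W_i|+1)$. For 1-Lipschitz $f$, this is $O(64^q)=O(1/\epsilon)$. ◀

## 9 Conclusion

For fixed ReLU-nets with rational weights and bounded states, the optimal number of iterations for approximating all 1-Lipschitz functions $[0,1]\to[0,1]$ within $\epsilon$ is as follows.

| width | 1 | 2 | 3 or more |
|---|---|---|---|
| iterations | impossible | $2^{\Theta(1/\epsilon)}$ | $\Theta(1/\epsilon)$ |

We leave three questions open.

1.) Does width $d+1$ suffice for a universal ReLU-net on $[0,1]^d$ with scalar output, when $d\ge2$? Our lower bound does not extend directly. It uses that a segment meets the boundary of a cell in a point, which leaves no room for a program.

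2.) Does Theorem 2 remain true when $\epsilon$ and a name of $f$ are separate inputs? Theorem 3 shows that such a network would be exponentially slow.

3.) Can width 3 approximate every polynomial-time computable function in a number of iterations polynomial in $\log(1/\epsilon)$? Theorem 4 is optimal in the worst case, but it does not exploit short descriptions.

## References

1. Valentin Abadie, Clemens Hutter, and Helmut Bölcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.
2. Esther M. Arkin, Michael A. Bender, Erik D. Demaine, Martin L. Demaine, Joseph S. B. Mitchell, Saurabh Sethia, and Steven S. Skiena. When can you fold a map? *Computational Geometry*, 29(1):23–46, 2004.
3. James M. Belk and Kenneth S. Brown. Forest diagrams for elements of Thompson's group $F$. *International Journal of Algebra and Computation*, 15:815–850, 2005.
4. Olivier Bournez, Johanne Cohen, and Adrian Wurm. A universal uniform approximation theorem for neural networks. In *MFCS 2025*, LIPIcs, article 29. doi:10.4230/LIPIcs.MFCS.2025.29.
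5. Olivier Bournez, Johanne Cohen, and Adrian Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.
6. Boris Hanin and Mark Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
7. Lei Huang, Lingyou Pang, and Chenglong Ye. Optimal all-time approximation and width separation in fixed ReLU recurrences. arXiv:2612.30035, 2026.
8. Pascal Koiran and Eduardo D. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86(1):63–79, 1998.
9. Marvin L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
10. Sejun Park, Chulhee Yun, Jaeho Lee, and Jinwoo Shin. Minimum width for universal approximation. In *ICLR 2021*. arXiv:2006.08859.
11. Hava T. Siegelmann and Eduardo D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50(1):132–150, 1995.
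12. Wacław Sierpiński. Sur l'approximation des fonctions continues par les superpositions de quatre fonctions. *Fundamenta Mathematicae*, 23:119–120, 1934.
13. Shijun Zhang, Jianfeng Lu, and Hongkai Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. In *ICML 2023*. arXiv:2301.12353.
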